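\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\title{Safety--Performance Frontiers for Pricing with\\Censored Sales and Unknown Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A seller has data on $n$ past customers and will post prices to $T$ new ones, observing only whether each buys. The seller knows neither how far the market has moved nor which metric describes the movement. We determine which regret guarantees one policy can hold simultaneously over a family of heterogeneity models that contains the Kolmogorov, total-variation, L\'evy, Prokhorov and Wasserstein balls of every radius. The characterization is tight up to constants for all $n$ and $T$, for full or censored histories, and on unrestricted, H\"older and bounded-density classes. It has one degree of freedom: every policy is dominated, up to a constant and under all of these models at once, by a member of an explicit one-parameter family that uses no metric and no radius. For a Kolmogorov safety budget and a Wasserstein stress model of radius $\varepsilon$, the cost of safety is not monotone in the horizon. It falls to a constant factor after order $\varepsilon^{-1}\log(1/\varepsilon)$ customers, returns at $\varepsilon^{-3/2}$, grows to a factor $\varepsilon^{-1/6}$ at $\varepsilon^{-2}$, and is constant again from $\varepsilon^{-3}$ on. The second conflict occurs under every density ceiling above one.
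\end{abstract}

\section{Introduction}

A price learned from past customers can fail in two ways when the market moves. Customers who used to buy at that price may now fall just short of it, or a better price may have appeared elsewhere. A markdown guards against the first failure and experimentation against the second. Both lose revenue if nothing has changed.

\citet{Feng} quantifies this tension for a single pricing decision. In the heterogeneous-data framework of \citet{BMM}, the best regret at radius $\varepsilon$ has order $\varepsilon$ under Kolmogorov shifts and $\sqrt\varepsilon$ under Wasserstein shifts. Feng shows that one policy cannot attain both. On a H\"older class of exponent $\alpha$, a Kolmogorov budget $b$ leaves Wasserstein regret of order
\begin{equation}\label{eq:static}
\max\bigl\{\sqrt\varepsilon,\ \min\{\varepsilon^{\alpha/(1+\alpha)},\varepsilon/b\}\bigr\}.
\end{equation}
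That analysis assumes full valuations, two prescribed metrics and known radii. It leaves open both censored sales data and learning the description of heterogeneity.

We treat these two questions together. Past data cannot reveal how the future differs from the past, but current sales can. Our seller therefore prices for $T$ successive customers and sees their purchase decisions. We ask which regret guarantees are jointly achievable under many descriptions of heterogeneity at once. The static problem is the case $T=1$.

Several literatures bear on this question. Discounting is the standard protection against small valuation errors of known size \citep{BCD,BMM,HN}. Without a history, posted pricing has average regret $T^{-1/3}$ \citep{KL,AB}. Offline data have been combined with online pricing under linear demand by \citet{BSX} and, allowing bias, by \citet{ZZX}; \citet{CL} treat finitely many arms. The matching bounds of the last two papers use a known bias bound, and \citet{ZZX} also give a test-based policy for unknown bias. \citet{Lattimore} determines the cost of favoring some arms of a finite bandit, and \citet{Hadiji} obtains a related frontier for unknown smoothness. The experimentation term in our formula is the pricing counterpart of those two results. In the absence of shift, \citet{PSTW} compare valuation samples with pricing queries, and \citet{JTWZ} study how the two substitute for each other. We prove the no-shift rates that we need, but claim no priority for them. Our contribution is the joint frontier under shift and the policies that attain it.

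\subsection{Main results and implications}

We describe a heterogeneity model by its \emph{profile} $\varphi(\delta)$, the mass that may travel a distance $\delta$. A Kolmogorov ball has profile $\varepsilon$, and a one-Wasserstein ball has profile $\min\{1,\varepsilon/\delta\}$. Suppose that the seller accepts average regret of order $\beta$ when nothing has changed. On the unrestricted class, the frontier under profile $\varphi$ is then
\begin{equation}\label{eq:intro}
\min\left\{\inf_{\beta\le\delta\le1}\left[\delta+\varphi(\delta)+\sqrt{\frac{\log(\delta/\beta)}T}\right],\ \frac1{\sqrt{\beta T}}\right\}.
\end{equation}
One policy, which depends only on $n$, $T$ and $\beta$, attains this order for all profiles simultaneously. A policy with the same no-shift guarantee cannot do better even if it is told the model (Theorem~\ref{thm:frontier}). Every policy is consequently dominated, up to a constant, by a member of this family (Theorem~\ref{thm:complete}). Once the seller has chosen $\beta$, knowing the metric and the radius is worth at most a constant factor.

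Our second result applies the formula to Kolmogorov safety and Wasserstein performance (Theorem~\ref{thm:kw}). Sales feedback removes the static conflict \eqref{eq:static} long before the market could be relearned. It then creates a different conflict, because a safe seller cannot afford the search for prices that a Wasserstein shift may have improved. On bounded-density classes, where the static cost is only a constant factor, this second cost is polynomial in $1/\varepsilon$. A short separate argument settles the static question for density ceiling $2$, which \citet{Feng} leaves unresolved (Proposition~\ref{prop:density}).

The main new tool is a markdown rule. It doubles the markdown for the $j$th time when cumulative revenue falls $2\sqrt{jT}$ below an adjusted historical forecast. Because it compares revenue with a forecast and never compares two prices, it works for arbitrarily small $\beta$. A generic bandit algorithm can promise regret $O(\beta)$ against two different arms only when $\beta\gtrsim T^{-1/2}$.

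Section~\ref{sec:model} sets out the model, and Section~\ref{sec:frontier} states the frontier. Section~\ref{sec:kw} derives its consequences for Kolmogorov safety. Section~\ref{sec:policy} describes the policies. The longer proofs are in the appendices.

\section{Model and Performance Criteria}\label{sec:model}

\subsection{Posted prices and observations}

Let $\mathcal P$ be the set of Borel laws on $[0,1]$. For $\mu\in\mathcal P$ write
\[
S_\mu(p)=\mu([p,\infty)),\qquad r_\mu(p)=pS_\mu(p),\qquad r_\mu^\star=\max_{p\in[0,1]}r_\mu(p),\qquad \ell_\mu(p)=r_\mu^\star-r_\mu(p).
\]
The $n\ge1$ historical customers have independent valuations $X_i\sim\nu_i$, whose laws may differ. With a \emph{full history}, the seller observes $X_1,\dots,X_n$. With a \emph{censored history}, the seller chooses a price for each historical customer, possibly adaptively, and observes only the purchase decision. Historical revenue is not counted in either case.

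The $T\ge1$ live customers have independent valuations $V_t\sim\mu$, independent of the history. A policy $\pi$ chooses $P_t\in[0,1]$ as a measurable function of earlier observations and private randomness. It observes $\mathbf 1\{V_t\ge P_t\}$ and earns $Y_t=P_t\mathbf 1\{V_t\ge P_t\}$. Its \emph{regret} is $T^{-1}\E\sum_{t\le T}\ell_\mu(P_t)$.

For $0\le\alpha\le1$ and $B>1$, the live law belongs to
\[
\mathcal H_{\alpha,B}=\{\mu\in\mathcal P:\ \mu(I)\le B|I|^\alpha\text{ for every interval }I\text{ of positive length}\}.
\]
This is all of $\mathcal P$ when $\alpha=0$, and the class $\mathcal D_B$ of densities at most $B$ when $\alpha=1$. Feng's H\"older classes have $B=5$. Following \citet{Feng}, experiment $F$ leaves the $\nu_i$ unrestricted and experiment $A$ requires $\nu_i\in\mathcal H_{\alpha,B}$. We prove upper bounds in $F$ and lower bounds in $A$, so all results hold in both.

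\subsection{Heterogeneity models and their profiles}

Let $\varphi:(0,1]\to[0,1]$ be nonincreasing. A set $\M\subseteq\mathcal P\times\mathcal P$ is a \emph{heterogeneity model with profile $\varphi$} if the following hold for every $\delta\in(0,1]$.
\begin{enumerate}
\item[(M1)] If $(\mu,\nu)\in\M$, then for all real $p$,
\[
S_\mu(p-\delta)\ge S_\nu(p)-\varphi(\delta),\qquad S_\nu(p-\delta)\ge S_\mu(p)-\varphi(\delta).
\]
\item[(M2)] If $\mu$ and $\nu$ agree outside an interval of length $\delta$ and $\operatorname{TV}(\mu,\nu)\le\varphi(\delta)$, then $(\mu,\nu)\in\M$.
\end{enumerate}
The usual closed balls of radius $\varepsilon\le1$ are examples:
\[
\begin{array}{l|l}
\text{distance}&\varphi(\delta)\\\hline
\text{Kolmogorov, total variation}&\varepsilon\\
q\text{-Wasserstein},\ 1\le q<\infty&\min\{1,(\varepsilon/\delta)^q\}\\
\infty\text{-Wasserstein}&\mathbf 1\{\delta<\varepsilon\}\\
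\text{L\'evy, Prokhorov}&\max\{\varepsilon,\mathbf 1\{\delta<\varepsilon\}\}
\end{array}
\]
In each case (M1) follows from the definition or from Markov's inequality. Condition (M2) holds because a maximal coupling moves mass at most $\varphi(\delta)$ a distance at most $\delta$. Intersections and unions of two models are models, with the minimum and maximum of the two profiles. Every nonincreasing $\varphi$ is the profile of the set of all pairs satisfying (M1).

\subsection{Risks and safety budgets}

Let $R_\M(\pi)$ be the supremum of the regret over $\mu\in\mathcal H_{\alpha,B}$ and admissible histories with $(\mu,\nu_i)\in\M$ for all $i$. Let $R_0(\pi)$ be the supremum when every $\nu_i$ equals $\mu$. By (M2), $R_0\le R_\M$. Write $R_K$ and $R_W$ for the risks under the Kolmogorov and one-Wasserstein balls of radius $\varepsilon$, and set
\[
K^\star=\inf_\pi R_K(\pi),\qquad W^\star=\inf_\pi R_W(\pi),\qquad G(b)=\inf_{\pi:\,R_K(\pi)\le b}R_W(\pi).
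\]
All of these are finite-sample quantities. The letter $C$ denotes absolute constants. Constants implicit in $\lesssim$ and $\asymp$ depend only on $B$.

\section{The Frontier for All Heterogeneity Models}\label{sec:frontier}

Regularity of the live law caps the mass that can cross a price. For a model $\M$ with profile $\varphi$, define
\[
\kappa=\inf_{0<u\le1}\{\varphi(u)+Bu^\alpha\},\qquad \bar\varphi=\min\{\varphi,\kappa\},
\]
so that $\bar\varphi=\varphi$ when $\alpha=0$. For $0<\beta\le1$ put
\begin{equation}\label{eq:psi}
\Lambda_\M(\beta)=\inf_{\beta\le\delta\le1}\left[\delta+\bar\varphi(\delta)+\sqrt{\frac{\log(\delta/\beta)}T}\right],\qquad
\Psi_\M(\beta)=\min\left\{\Lambda_\M(\beta),\frac1{\sqrt{\beta T}}\right\}.
\end{equation}
Note that $\Psi_\M(\beta)\ge\beta$ for $\beta\le T^{-1/3}$, with equality at $\beta=T^{-1/3}$. The history enters only through
\[
\beta_0=\begin{cases}
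\min\{n^{-1/2},(nT)^{-1/4},T^{-1/3}\}&\text{for a full history},\\
\min\{n^{-1/3},T^{-1/3}\}&\text{for a censored history}.
\end{cases}
\]

\begin{theorem}[Safety--performance frontier]\label{thm:frontier}
There are an absolute constant $C$ and a constant $c=c(B)>0$ such that the following hold for all $n$, $T$ and $\alpha$, in both experiments and for both types of history.
\begin{enumerate}
\item[(i)] Every policy has $R_0(\pi)\ge c\beta_0$.
\item[(ii)] For each $\beta\in[\beta_0,T^{-1/3}]$ there is a policy $\pi^\beta$, depending only on $n$, $T$, $\beta$ and the type of history, such that
\[
R_\M(\pi^\beta)\le C\,\Psi_\M(\beta)\qquad\text{for every heterogeneity model }\M.
\]
\item[(iii)] If $0<\beta\le1$ and $R_0(\pi)\le c\beta$, then
\[
R_\M(\pi)+\beta\ge c\,\Psi_\M(\beta)\qquad\text{for every heterogeneity model }\M.
\]
\end{enumerate}
\end{theorem}

In \eqref{eq:psi}, a markdown $\delta$ costs $\delta$ on retained sales and still loses the mass $\bar\varphi(\delta)$ that moved farther. The square root is the cost of gathering enough evidence to justify that markdown, since a safe policy may apply it in error with probability only about $\beta/\delta$. The term $(\beta T)^{-1/2}$ is the accuracy to which the market can be relearned with a total experimentation budget $\beta T$. Censoring the history narrows the feasible range of $\beta$ and leaves the frontier on that range unchanged.

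\begin{theorem}[A complete one-parameter family]\label{thm:complete}
For every policy $\pi$ there is one $\beta\in[\beta_0,T^{-1/3}]$ such that
\[
R_\M(\pi^\beta)\lesssim\Psi_\M(\beta)\lesssim R_\M(\pi)
\]
simultaneously for all heterogeneity models $\M$.
\end{theorem}
\begin{proof}
Take $\beta=\min\{R_0(\pi)/c,T^{-1/3}\}$. Part (i) gives $\beta\ge\beta_0$, so part (ii) gives the first inequality. Also $\beta\le R_\M(\pi)/c$. If $\beta=T^{-1/3}$, then $\Psi_\M(\beta)=\beta$. Otherwise part (iii) gives $c\Psi_\M(\beta)\le(1+1/c)R_\M(\pi)$.
\end{proof}

Thus a list of regret targets, one for each model, is achievable up to a constant exactly when it dominates the list $(\Psi_\M(\beta))_\M$ for a single $\beta$, again up to a constant.

The lower bound perturbs a revenue curve with a flat top in two ways. One moves a steep drop in demand by a short distance, so that the historical price becomes poor. The other hides a narrow peak among many slightly suboptimal prices. Appendix~\ref{app:lower} shows that, for every profile, one of the two accounts for $\Psi_\M$.

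\section{The Cost of Kolmogorov Safety Over the Horizon}\label{sec:kw}

\begin{theorem}[Kolmogorov--Wasserstein frontier]\label{thm:kw}
Let $0<\varepsilon\le1$, $b_K=\min\{\beta_0+\varepsilon,T^{-1/3}\}$ and $b_W=\min\{\beta_0+\sqrt\varepsilon,T^{-1/3}\}$. Then $K^\star\asymp b_K$ and $W^\star\asymp b_W$. There is an absolute constant $C_1$ such that, for every $b\ge C_1b_K$,
\[
G(b)\asymp b_W+\Gamma_1(b)+\Gamma_2(b),
\]
where
\[
\Gamma_1(b)=\min\left\{\varepsilon^{\alpha/(1+\alpha)},\ \frac\varepsilon b,\ \sqrt{\frac{\log(e+\varepsilon\sqrt T/b)}T}\right\},\qquad
\Gamma_2(b)=\min\left\{\sqrt\varepsilon,\ \frac1{\sqrt{bT}}\right\}.
\]
\end{theorem}

At $T=1$ with a large history, this is \eqref{eq:static} for budgets above a constant multiple of $\varepsilon$. To see the effect of the horizon, take $\alpha=0$, a small $\varepsilon$, a history large enough that $\beta_0\le\varepsilon$, and the tight budget $b=C_1b_K$. The orders are
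\[
\begin{array}{l|c|c|c}
\text{horizon}&W^\star&G(b)&G(b)/W^\star\\\hline
1\le T\le\varepsilon^{-1}\log(1/\varepsilon)&\sqrt\varepsilon&\sqrt{\log(eT)/T}&\text{falls from }\varepsilon^{-1/2}\text{ to }1\\
\varepsilon^{-1}\log(1/\varepsilon)\le T\le\varepsilon^{-3/2}&\sqrt\varepsilon&\sqrt\varepsilon&1\\
\varepsilon^{-3/2}\le T\le\varepsilon^{-2}&T^{-1/3}&\sqrt\varepsilon&\text{rises to }\varepsilon^{-1/6}\\
\varepsilon^{-2}\le T\le\varepsilon^{-3}&T^{-1/3}&(\varepsilon T)^{-1/2}&\text{falls to }1\\
T\ge\varepsilon^{-3}&T^{-1/3}&T^{-1/3}&1
\end{array}
\]
The two conflicts have different causes. Lost sales are visible at the current price, so a safe seller can wait for evidence before marking down. An improvement at another price is invisible until that price is tried. A seller concerned only with Wasserstein regret begins to profit from such trials at $T\asymp\varepsilon^{-3/2}$, whereas a Kolmogorov-safe seller cannot afford them before $T\asymp\varepsilon^{-2}$.

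The term $\Gamma_2$ does not depend on $\alpha$. The last three rows therefore hold on $\mathcal D_B$ for every $B>1$. For $T=1$ on these classes, the rates of $G$ and $W^\star$ agree and the question concerns leading constants. \citet{Feng} proves a strict gap for $B>17/8$. The next proposition covers the remaining range down to $B=2$.

\begin{proposition}[Static gap at density ceiling two]\label{prop:density}
Let $T=1$, let the history be full, and let the class be $\mathcal D_B$. Write $G_\infty$ and $W^\star_\infty$ for the values of \citet{Feng}, in which policies are sequences indexed by $n$ and risks are replaced by their $\limsup$ as $n\to\infty$. Then $W^\star_\infty\le\sqrt{B\varepsilon/2}$. For all $B\ge2$ and $L\ge2$,
\[
\liminf_{\varepsilon\downarrow0}\frac{G_\infty(L\varepsilon)-W^\star_\infty}{\sqrt\varepsilon}\ge\sqrt B\left(\frac{1+\sqrt{1-B^{-2}}}2-\frac1{\sqrt2}\right)>0.
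\]
\end{proposition}

\section{Constructive Policies}\label{sec:policy}

An \emph{anchor} is a pair $(q,y)$ consisting of a price law $q$ and a revenue forecast $y\in[0,1]$. The basic example is the empirical monopoly price together with its empirical revenue. The live revenue at markdown $x\ge0$ is
\[
g(x)=\int r_\mu((p-x)_+)\,q(dp).
\]
Lowering a price loses no sales, so
\begin{equation}\label{eq:onesided}
g(x')\ge g(x)-(x'-x)\qquad(x'\ge x).
\end{equation}
We measure the anchor's error by
\begin{equation}\label{eq:error}
\mathcal E=(r_\mu^\star-y)_++\inf_{\beta\le\delta\le1}\left[\delta+(y-g(\delta))_++\sqrt{\frac{\log(\delta/\beta)}T}\right].
\end{equation}
The seller does not know $\mathcal E$. Since $g\le r_\mu^\star$, we have $\mathcal E\ge\beta+|r_\mu^\star-y|$.

\paragraph{The markdown rule.}
Let $x_j=2^{j+1}\beta$ for $j\ge0$. Start from $D_0=0$ and $J_1=0$. In round $t$, draw a fresh price from $q$, lower it by $x_{J_t}$, truncate at zero, and post it. Then update
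\begin{equation}\label{eq:rule}
D_t=D_{t-1}+y-2x_{J_t}-Y_t,\qquad J_{t+1}=\left\lfloor\frac{(\max_{0\le s\le t}D_s)^2}{4T}\right\rfloor.
\end{equation}
Subtracting $2x_{J_t}$ from the forecast keeps the markdown from growing far beyond the deficit that it might repair. Responses exponential in $D^2/T$, and the resulting square-root-logarithm term, are familiar from full-information online learning \citep{KP,MO}. Here feedback is censored and revenue need not be concave. The analysis uses only \eqref{eq:onesided}.

\paragraph{Adding experimentation.}
Let $\mathcal A_s$ be the history-free pricing algorithm for $s$ rounds recalled in Appendix~\ref{app:policy}, whose total regret is at most $Cs^{2/3}$. Put $\Delta=(\beta T)^{-1/2}$. If $\beta T<1$, use the markdown rule throughout. Otherwise run the following phases in order, stopping when the $T$ customers are exhausted.
\begin{enumerate}
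\item Run $\mathcal A_{T_0}$ with $T_0=\lfloor(\beta T)^{3/2}\rfloor$. Let $p^\circ$ be the price posted in a uniformly random round of this phase.
\item Post $p^\circ$ until the sum of $y-Y_t$ over this phase exceeds $\beta T$.
\item Run \eqref{eq:rule} from its initial state, with the same parameter $T$, until the sum of $y-Y_t$ over this phase exceeds $2\Delta T$.
\item Post $p^\circ$.
\end{enumerate}
Reusing a random past action is a device of \citet{Hadiji}, among others. Phase~2 uses a running budget of the kind found in conservative bandits \citep{WSLS}.

\begin{proposition}[Guarantee for an arbitrary anchor]\label{prop:anchor}
For every anchor, every $\mu\in\mathcal P$ and every $0<\beta\le T^{-1/3}$, this policy has regret at most $C\min\{\mathcal E,\Delta\}$.
\end{proposition}

Appendix~\ref{app:upper} builds a suitable anchor from $\beta^{-2}$ full observations or $\beta^{-3}$ censored ones. A shorter full history can occur only when $\beta\ge T^{-1/2}$. In that range we extract a short list of prices and apply the algorithm of \citet{Lattimore} to their markdowns.

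\section*{Conclusion}

Up to constants, protecting a posted price against all of the shifts considered here reduces to choosing the regret one will accept when no shift occurs. That number fixes both how quickly the price is marked down and how much the seller experiments. The conflict between Kolmogorov safety and Wasserstein performance splits accordingly into a short-horizon part, which sales feedback removes, and a long-horizon part, which persists under bounded densities.

We have not determined leading constants, and Theorem~\ref{thm:kw} requires a budget above a constant multiple of the smallest feasible one. The horizon is known, the live law is stationary, and censored historical prices are chosen by the seller. Passive price logs and drifting live markets lie outside these results.

\appendix

\section{Proofs for the Anchored Policy}\label{app:policy}

Suppose that $\xi_t$ are martingale differences, each conditionally confined to an interval of length one. Hoeffding's lemma and Ville's inequality give, for $h,u>0$,
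\begin{equation}\label{eq:ville}
\Pr\Bigl\{\max_{t\le T}\sum_{s\le t}\xi_s\ge h\Bigr\}\le e^{-2h^2/T},\qquad
\Pr\Bigl\{\exists t:\sum_{s\le t}(\xi_s-u)\ge h\Bigr\}\le e^{-8uh}.
\end{equation}
Both bounds also hold conditionally, for sums begun at a stopping time.

\citet{AB} give a bandit algorithm with the following guarantee. On any fixed table of $[0,1]$ rewards with $k$ arms and $s$ rounds, its expected reward is within $C\sqrt{ks}$ of the best arm's. Let $\mathcal A_s$ be this algorithm on the prices $0,1/k,\dots,(k-1)/k$, with $k=\lceil s^{1/3}\rceil$. Rounding a price down to the grid loses at most $1/k$ per round. Hence, for independent valuations with laws $\nu_1,\dots,\nu_s$,
\begin{equation}\label{eq:free}
\E[\text{total revenue of }\mathcal A_s]\ge\max_p\sum_{i\le s}r_{\nu_i}(p)-Cs^{2/3}.
\end{equation}

\subsection{The markdown rule}

\begin{lemma}\label{lem:markdown}
When run for $T$ rounds, rule \eqref{eq:rule} satisfies $\E\sum_{t\le T}\bigl(r_\mu^\star-g(x_{J_t})\bigr)\le CT\mathcal E$.
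\end{lemma}
\begin{proof}
Fix $\delta\in[\beta,1]$. Let $m=(y-g(\delta))_+$, and let $i$ be the first index with $x_i\ge\delta$, so that $i\le\log_2(\delta/\beta)$. Put
\[
a=\delta+m+\sqrt{i/T},\qquad H=2\sqrt i+m\sqrt T+1,\qquad J=J_{T+1}.
\]
Since $\sum_t(y-Y_t)=D_T+2\sum_tx_{J_t}\le D_T+2Tx_J$, it suffices to prove $\E D_T\le4aT$ and $\E x_J\le67a$.

Let $\xi_t=g(x_{J_t})-Y_t$. By \eqref{eq:onesided}, whenever $x_{J_t}\ge\delta$,
\begin{equation}\label{eq:drift}
D_t-D_{t-1}\le m-x_{J_t}+\xi_t.
\end{equation}
Let $\tau_j$ be the first $t\ge0$ with $D_t\ge2\sqrt{jT}$. Then $J\ge j$ if and only if $\tau_j\le T$. Increments of $D$ are at most one, so $D_{\tau_j}\le2\sqrt{jT}+1$.

\emph{The shortfall.} Let $M=\max_{\tau_i\le t\le T}\sum_{\tau_i<s\le t}\xi_s$, with $M=0$ if $\tau_i>T$. By \eqref{eq:drift} and \eqref{eq:ville},
\begin{equation}\label{eq:maxD}
\max_{t\le T}D_t\le H\sqrt T+M,\qquad \Pr\{M\ge h\}\le e^{-2h^2/T},\qquad \E M\le\sqrt T.
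\end{equation}
If $i\ge1$, this gives $\E D_T\le4\sqrt{iT}+mT\le4aT$. If $i=0$, then \eqref{eq:drift} holds in every round and $\E D_T\le mT$.

\emph{High stages.} We bound $\E x_J$ by $\sum_jx_j\Pr\{J\ge j\}$. If $j\ge H^2$, then $J\ge j$ forces $M\ge\sqrt{jT}$ by \eqref{eq:maxD}, an event of probability at most $e^{-2j}$. These terms sum to at most $2\beta/(1-2e^{-2})\le3\beta$.

\emph{Low stages.} The terms with $j<H^2$ trivially sum to at most $2^{H^2+2}\beta$. For a second bound, let $z=\max\{\delta,2m,H/\sqrt T\}$, and let $k$ be the first index with $x_k\ge z$. Then $x_k\le2z$. Consider $j\ge k$ with $j+1\le H^2$. Since $D_t\le T$, stage $j+1$ is reachable only if $T/(j+1)\ge4$. In that case the distance from $D_{\tau_j}$ to the next threshold is at least
\[
2\sqrt{(j+1)T}-2\sqrt{jT}-1\ge\sqrt{\frac T{j+1}}-1\ge\frac12\sqrt{\frac T{j+1}}\ge\frac{\sqrt T}{2H}.
\]
During stage $j$, the increments in \eqref{eq:drift} are at most $\xi_t-x_j/2$. The second bound in \eqref{eq:ville} therefore gives
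\[
\Pr\{J\ge j+1\}\le e^{-2x_j\sqrt T/H}\Pr\{J\ge j\}\le e^{-2}\Pr\{J\ge j\}.
\]
The terms with $j<H^2$ thus sum to at most $x_k+x_k/(1-2e^{-2})\le5z$.

If $i=0$ and $m\sqrt T\le1$, then $H\le2$, and the trivial bound gives $\E x_J\le67\beta\le67a$. Otherwise $1\le\sqrt i+m\sqrt T$, so $z\le3a$ and $\E x_J\le3\beta+15a\le18a$.
\end{proof}

\subsection{The four phases}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
If $\beta T<1$, then $\Delta>1$ and Lemma~\ref{lem:markdown} suffices. Assume $\beta T\ge1$. Then $1\le T_0\le T$ and $1/T\le\beta\le\Delta\le1$. By \eqref{eq:free}, Phase~1 has total expected regret at most $C\beta T$, and
\begin{equation}\label{eq:pcirc}
\E\ell_\mu(p^\circ)\le CT_0^{-1/3}\le C\Delta.
\end{equation}
The phase of each round is determined before its customer arrives. The total expected regret of a phase therefore equals the expected sum of $r_\mu^\star-Y_t$ over that phase.

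\emph{The bound $C\Delta$.} Phases~2 and~4 together cost at most $C\Delta T$ by \eqref{eq:pcirc}. If Phase~3 has length $N_3$, its stopping rule bounds its cost by
\[
\E[N_3(r_\mu^\star-y)]+2\Delta T+1.
\]
Write $r_\mu^\star-y=\ell_\mu(p^\circ)+\gamma$, where $\gamma=r_\mu(p^\circ)-y$. Given $p^\circ$ with $\gamma>0$, Phase~3 is reached with probability at most $e^{-8\gamma\beta T}$ by \eqref{eq:ville}. Moreover $\gamma e^{-8\gamma\beta T}\le1/(\beta T)\le\Delta$. Hence $\E[N_3(r_\mu^\star-y)]\le T(\E\ell_\mu(p^\circ)+\Delta)\le C\Delta T$.

\emph{The bound $C\mathcal E$.} Phase~1 costs at most $CT\mathcal E$. By its stopping rule, Phase~2 costs at most $T(r_\mu^\star-y)_++\beta T+1\le2T\mathcal E$.

Condition on everything before Phase~3, including $p^\circ$, and extend the markdown rule to $T$ rounds using fictitious customers. The summands in Lemma~\ref{lem:markdown} are nonnegative, so Phase~3 costs at most $CT\mathcal E$. Phase~4 is reached only if
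\[
2\Delta T<\Bigl[T(y-r_\mu^\star)_++\sum_{s\le T}\bigl(r_\mu^\star-g(x_{J_s})\bigr)\Bigr]+\max_{t\le T}\sum_{s\le t}\xi_s.
\]
By Markov's inequality, the bracket exceeds $\Delta T$ with conditional probability at most $C\mathcal E/\Delta$. By \eqref{eq:ville}, the last term does so with conditional probability at most $e^{-2/\beta}\le\beta\le\mathcal E/\Delta$. These bounds do not depend on $p^\circ$. Phase~4 thus costs at most $T\,\E\ell_\mu(p^\circ)\cdot C\mathcal E/\Delta\le CT\mathcal E$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

Fix a model $\M$ and an admissible environment. Let $\bar\nu=n^{-1}\sum_i\nu_i$, and let $\widehat\nu$ be the empirical law of $X_1,\dots,X_n$.

\subsection{Revenue comparison and sampling error}

\begin{lemma}\label{lem:transfer}
For $\nu\in\{\nu_1,\dots,\nu_n,\bar\nu\}$, $\delta\in(0,1]$ and $p\in[0,1]$,
\[
r_\mu((p-\delta)_+)\ge r_\nu(p)-\delta-\bar\varphi(\delta),\qquad r_\mu^\star\le r_\nu^\star+\delta+\bar\varphi(\delta).
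\]
\end{lemma}
\begin{proof}
The inequalities in (M1) are affine in $\nu$, so they hold for $\bar\nu$. For $0<u\le1$, regularity of $\mu$ gives
\begin{align*}
S_\mu(p)&\ge S_\mu(p-u)-Bu^\alpha\ge S_\nu(p)-\varphi(u)-Bu^\alpha,\\
S_\nu(p)&\ge S_\mu(p+u)-\varphi(u)\ge S_\mu(p)-\varphi(u)-Bu^\alpha.
\end{align*}
Thus $|S_\mu-S_\nu|\le\kappa$, and (M1) holds with $\bar\varphi$ in place of $\varphi$. For $p\ge\delta$, multiply its first inequality by $p-\delta$. For $p<\delta$, use $r_\nu(p)\le\delta$. This proves the first claim. Exchanging the two laws and taking $p$ optimal for $\mu$ proves the second.
\end{proof}

If $\mathcal I$ is a nested family of intervals, each of $\bar\nu$-mass at most $u$, then
\begin{equation}\label{eq:chain}
\E\sup_{I\in\mathcal I}|\widehat\nu(I)-\bar\nu(I)|^2\le16u/n.
\end{equation}
Indeed, symmetrization, which needs only independence, bounds the left side by $4n^{-2}\E\sup_I|\sum_i\sigma_i\mathbf 1_I(X_i)|^2$ with independent signs $\sigma_i$. Given the sample, these sums are partial sums of one sequence of signs. Doob's inequality bounds their expected maximal square by four times the number of observations in $\bigcup\mathcal I$, and that number has mean at most $nu$.

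\begin{lemma}[A short list of prices]\label{lem:list}
Divide $[0,1]$ into $N$ closed cells of length $h=1/N$. Let $\mathcal L$ contain the left endpoint of each cell and the smallest maximizer of $r_{\widehat\nu}$ on each cell. Then
\[
\E\min_{p\in\mathcal L}\ell_{\bar\nu}(p)\le\frac{65}{\sqrt{nN}}.
\]
\end{lemma}
\begin{proof}
Let $p^\star$ be optimal for $\bar\nu$. Put $Z=S_{\widehat\nu}-S_{\bar\nu}$, $s(p)=|S_{\bar\nu}(p)-S_{\bar\nu}(p^\star)|$, and
\[
M=\sup_p\frac{|Z(p)-Z(p^\star)|}{h+s(p)}.
\]
For each $p$ there is $j\ge0$ with $s(p)\le2^jh$ and $h+s(p)\ge2^{j-1}h$. Applying \eqref{eq:chain} to the families $[p,p^\star)$ and $[p^\star,p)$ gives
\[
\E M^2\le\sum_{j\ge0}\frac{32\cdot2^jh}{n\,4^{j-1}h^2}=\frac{256}{nh}.
\]
Let $\widehat p$ be the empirical maximizer in a cell containing $p^\star$, and let $\lambda=\ell_{\bar\nu}(\widehat p)$. The identity
\[
\widehat p\,\bigl(S_{\bar\nu}(p^\star)-S_{\bar\nu}(\widehat p)\bigr)=\lambda+(\widehat p-p^\star)S_{\bar\nu}(p^\star)
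\]
shows that $\widehat p\,s(\widehat p)\le\lambda+h$. Empirical optimality then gives
\[
\lambda\le\widehat pZ(\widehat p)-p^\star Z(p^\star)\le M(2h+\lambda)+h|Z(p^\star)|.
\]
If $M\le1/2$, then $\lambda\le4Mh+2h|Z(p^\star)|$. If $M>1/2$, the left endpoint of the cell has regret at most $h\le2Mh$. Take expectations, using $\E M\le16/\sqrt{nh}$ and $\E|Z(p^\star)|\le1/(2\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}(ii)}

If $\beta=T^{-1/3}$, use $\mathcal A_T$. Assume $\beta_0\le\beta<T^{-1/3}$. For the analysis only, fix $\delta\in[\beta,1]$ and write $\zeta=\delta+\bar\varphi(\delta)$, so that $\zeta\ge\beta$.

\paragraph{Full history with $\beta\ge n^{-1/2}$.}
Let $q$ be the point mass at the smallest maximizer of $r_{\widehat\nu}$, let $y=r^\star_{\widehat\nu}$, and run the policy of Section~\ref{sec:policy}. By \eqref{eq:chain}, $\eta=\sup_p|r_{\widehat\nu}(p)-r_{\bar\nu}(p)|$ has mean at most $4/\sqrt n\le4\beta$. By Lemma~\ref{lem:transfer}, both $r_\mu^\star-y$ and $y-g(\delta)$ are at most $\zeta+\eta$. Taking expectations in \eqref{eq:error} and optimizing $\delta$ gives $\E\mathcal E\le C\Lambda_\M(\beta)$. Now apply Proposition~\ref{prop:anchor} conditionally on the history.

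\paragraph{Censored history.}
Here $\beta\ge n^{-1/3}$. Run $\mathcal A_n$ on the historical customers, and call its prices $Q_1,\dots,Q_n$. Let $q$ be their empirical law and $y$ the average realized revenue, and again run the policy of Section~\ref{sec:policy}.

Put $\bar y=n^{-1}\sum_ir_{\nu_i}(Q_i)$. Orthogonality of martingale differences gives $\E|y-\bar y|\le1/(2\sqrt n)$, and Lemma~\ref{lem:transfer} gives $g(\delta)\ge\bar y-\zeta$. Hence $\E(y-g(\delta))_+\le2\zeta$. By \eqref{eq:free} and Lemma~\ref{lem:transfer}, $\E(r_\mu^\star-y)\le\zeta+Cn^{-1/3}$. Since $g(\delta)\le r_\mu^\star$,
\[
\E(r_\mu^\star-y)_+\le\E(r_\mu^\star-y)+\E(y-g(\delta))_+\le C\zeta.
\]
Thus $\E\mathcal E\le C\Lambda_\M(\beta)$, and Proposition~\ref{prop:anchor} applies as before.

\paragraph{Full history with $(nT)^{-1/4}\le\beta<n^{-1/2}$.}
We use the following theorem of \citet{Lattimore}. Consider finitely many arms with i.i.d.\ rewards in $[0,1]$, and numbers $L_a\in(0,T]$ satisfying $L_a\ge\min\{T,\sum_{a'\ne a}T/L_{a'}\}$ for all $a$. Then the Unbalanced MOSS algorithm has total expected regret at most $252L_a$ relative to each arm $a$.

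In the present case $n<T$, so $\beta^2T\ge1$. Form the list $\mathcal L$ of Lemma~\ref{lem:list} with $N=\lceil\beta^2T\rceil\le2\beta^2T$. Its expected error is at most $65/(\beta\sqrt{nT})\le65\beta$. Use the following arms:
\begin{itemize}
\item for each $p\in\mathcal L$ and each $j\ge0$ with $2^j\beta\le1$, the price $(p-x_j)_+$, with $L_a=T\min\{1,10\cdot2^j\beta\}$;
\item the prices $0,1/k,\dots,(k-1)/k$, where $k=\lceil1/\Delta\rceil$, with $L_a=T\min\{1,10\Delta\}$.
\end{itemize}
Since $\beta\le\Delta\le1$, every $L_a$ is at least $\min\{T,10\beta T\}$, while
\[
\sum_aT/L_a\le4N/\beta+k/\Delta\le10\beta T.
\]
The theorem therefore applies conditionally on the history. Comparison with the best grid price gives regret at most $C\Delta$.

For the other bound, let $i$ be the first index with $x_i\ge\delta$. Then $2^i\beta\le\delta$ and $x_i\le2\delta$. By Lemma~\ref{lem:transfer} and \eqref{eq:onesided},
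\[
\ell_\mu((p-x_i)_+)\le\ell_{\bar\nu}(p)+2\zeta+\delta.
\]
Comparison with this arm, for the best $p\in\mathcal L$, gives expected regret at most $C\zeta$. Optimizing $\delta$ completes the proof.\qed

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Perturbations of a flat revenue curve}

Set
\[
\omega=\frac{\min\{B-1,1\}}4,\qquad w=\frac\omega6\le\frac1{24},\qquad \sigma=\frac\omega4\le\frac1{16},\qquad \theta=\frac14-w^2,
\]
and $I_0=[\frac12-w,\frac12+w]$. Let $h\ge0$ be continuous and piecewise linear, vanish outside $I_0$, and satisfy $h'\le\sigma$. Then $h\le2\sigma w$. Define $\mu_h$ by its revenue curve, which is $\theta+h(p)$ on $I_0$ and $p(1-p)$ elsewhere. Its density is $1$ outside $I_0$ and
\[
f_h(p)=\frac{\theta+h(p)}{p^2}-\frac{h'(p)}p\qquad(p\in I_0).
\]
On $I_0$ we have $1/p\le3$, $|\theta/p^2-1|\le\omega$ and $h/p^2\le\sigma$. Therefore
\begin{equation}\label{eq:density}
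\tfrac12\le f_h\le1+2\omega+3(-h'-\sigma)_+.
\end{equation}
So $\mu_h$ is a probability law, and it belongs to $\mathcal H_{\alpha,B}$ whenever $|h'|\le\sigma$. We use three further facts.
\begin{enumerate}
\item[(a)] Every price satisfies $\ell_{\mu_h}(p)\ge\max h-h(p)$.
\item[(b)] Purchase probabilities on $I_0$ lie in $[1/3,2/3]$. Since $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence between purchase decisions at $p$ under $\mu_h$ and $\mu_{\tilde h}$ is at most $41(h(p)-\tilde h(p))^2$.
\item[(c)] If $d=h-\tilde h$, then $|f_h-f_{\tilde h}|\le3|d'|+9|d|$. If $d$ is a symmetric tent of height $m$, the two laws agree outside its base and have total-variation distance at most $4m$.
\end{enumerate}
Below, $\Pr_k$ and $\E_k$ refer to the whole interaction in environment $k$. Divergences between interactions are computed by the chain rule.

\subsection{Moving a steep drop in demand}

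\begin{lemma}\label{lem:cliff}
Suppose that $R_0(\pi)\le\sigma\beta/64$ and
\[
\beta\le\delta\le m\le\min\left\{\sigma w,\ \frac{\varphi(\delta)}4,\ \frac{\omega\delta^\alpha}3,\ \frac1{13}\sqrt{\frac{\log(\delta/\beta)}T}\right\}.
\]
Then $R_\M(\pi)\ge m/8$.
\end{lemma}
\begin{proof}
Let $a=\frac12-w+m/\sigma\le\frac12$. Let $h_0$ rise from zero at $\frac12-w$ with slope $\sigma$ until $a$, where it equals $m$, and then fall linearly to zero at $a+\delta/2$. Let $h_1$ rise in the same way until $a-\delta/2$, and then fall linearly to zero at $a$. Its maximum is at least $m/2$. Write $\mu_k=\mu_{h_k}$. By \eqref{eq:density}, for $|I|\le1$,
\[
\mu_k(I)\le(1+2\omega)|I|+3m\min\{1,2|I|/\delta\}\le(1+2\omega+6m\delta^{-\alpha})|I|^\alpha\le B|I|^\alpha.
\]
The difference $h_0-h_1$ is a symmetric tent of height $m$ and base $\delta$. By (c) and (M2), $(\mu_1,\mu_0)\in\M$. In environment $k\in\{0,1\}$, let the live law be $\mu_k$ and every historical law be $\mu_0$.

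Let $Z$ be the fraction of live prices below $a-\delta/4$. By (a), such prices have regret at least $\sigma\delta/4$ under $\mu_0$, and all other prices have regret at least $m/4$ under $\mu_1$. In particular, $\E_0Z\le\beta/(16\delta)$. Use (b) and data processing for a $[0,1]$-valued statistic, as in \citet{GMS}:
\[
\E_1Z\,\log\frac{16\delta}\beta-\log2\le\operatorname{kl}(\E_1Z,\E_0Z)\le\operatorname{KL}({\Pr}_1\|{\Pr}_0)\le41m^2T\le\frac14\log\frac\delta\beta.
\]
Hence $\E_1Z\le1/4$, and the regret in environment~1 is at least $3m/16$.
\end{proof}

\subsection{Hiding a narrow peak}

This construction combines the hidden peak of \citet{KL} with a favored action as in \citet{Lattimore}. Take $\lambda\in(0,1]$ and $0<m\le\sigma w\lambda/4$. Let $h_0$ be the symmetric tent of height $m$ on $[\frac12-w,\frac12]$. Place $N=\lfloor1/\lambda\rfloor\ge1/(2\lambda)$ disjoint open cells of length $w\lambda$ in $[\frac12,\frac12+w]$. For $1\le k\le N$, let $h_k$ be $h_0$ plus the symmetric tent of height $2m$ on cell $k$. All slopes are at most $\sigma$ in absolute value, so every $\mu_k=\mu_{h_k}$ lies in the class.

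Environment $k$ has live law $\mu_k$, and environment $0$ has no shift. Let $Z_k$ be the fraction of live prices in cell $k$. Suppose that $R_0(\pi)\le m/4$. By (a),
\begin{equation}\label{eq:visits}
\sum_{k\ge1}\E_0Z_k\le R_0(\pi)/m\le\tfrac14.
\end{equation}
By (b), the live rounds contribute at most $164m^2T\,\E_0Z_k$ to $\operatorname{KL}(\Pr_0\|\Pr_k)$. Prices outside cell $k$ have regret at least $m$ under $\mu_k$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:pinsker}
\operatorname{KL}({\Pr}_0\|{\Pr}_k)\le\tfrac18\ \Longrightarrow\ \E_kZ_k\le\tfrac12\ \Longrightarrow\ \text{regret in environment }k\text{ is at least }m/2.
\end{equation}

\begin{lemma}\label{lem:needle}
Let $\rho=\inf_{0<\delta\le1}\{\delta+\varphi(\delta)\}$. If $R_0(\pi)\le\beta/2$, then
\[
R_\M(\pi)\ge\frac{\sigma w}{16}\min\{\rho,(\beta T)^{-1/2}\}.
\]
\end{lemma}
\begin{proof}
We have $\rho\le1$ and may assume $\rho>0$. Take $\lambda=\min\{\rho,(\beta T)^{-1/2}\}$ and $m=\sigma w\lambda/4\le\lambda/1536$. If $R_0(\pi)>m/4$ there is nothing to prove. Otherwise let every environment have historical law $\mu_0$. This is admissible by (c) and (M2), because $\varphi(w\lambda)\ge\rho-w\lambda\ge\lambda/2\ge8m$. By \eqref{eq:visits}, some $k$ has $\E_0Z_k\le2\lambda R_0(\pi)/m$. For that $k$,
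\[
\operatorname{KL}({\Pr}_0\|{\Pr}_k)\le328\,m\lambda TR_0(\pi)\le\tfrac14\lambda^2TR_0(\pi)\le\tfrac18.
\]
Now apply \eqref{eq:pinsker}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(i)]
Let environment $k$ have historical law $\mu_k$, so that no environment involves a shift. Take $m=\sigma w\beta_0/4$ and suppose $R_0(\pi)\le m/4$. By \eqref{eq:pinsker}, any $k$ with divergence at most $1/8$ gives a contradiction.

For a full history, take $\lambda=\min\{1,\max\{\sqrt{n/T},T^{-1/3}\}\}$. In each of the cases $n\ge T$, $T^{1/3}\le n\le T$ and $n\le T^{1/3}$, substitution gives
\[
\beta_0\le\min\{\lambda,(\lambda T)^{-1/2},(\lambda/n)^{1/2}\}.
\]
By (c), $|f_{h_0}-f_{h_k}|\le13m/(w\lambda)$ on cell $k$. Since $f_{h_k}\ge1/2$, the chi-square bound gives $\operatorname{KL}(\mu_0\|\mu_k)\le338m^2/(w\lambda)$. Some $k$ has $\E_0Z_k\le\lambda/2$, and its total divergence is at most
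\[
82m^2\lambda T+\frac{338\,nm^2}{w\lambda}\le\frac{82\sigma^2w^2+338\sigma^2w}{16}<\frac18.
\]

For a censored history, take $\lambda=\beta_0$, so that $(n+T)\lambda^3\le2$. In environment $0$, some cell receives at most $2\lambda(n+T)$ historical and live prices in expectation. By (b), the corresponding divergence is at most $328m^2\lambda(n+T)\le41\sigma^2w^2<1/8$.
\end{proof}

\subsection{Matching an arbitrary profile}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(iii)]
Take $c\le\sigma/64$, so that Lemmas~\ref{lem:cliff} and~\ref{lem:needle} both apply. Put
\[
x=\Lambda_\M(\beta)/3\le2/3,\qquad \gamma=\min\{\sigma w,\omega/(3B)\}<1/13.
\]
If $\beta+\rho\ge\gamma x$, then Lemma~\ref{lem:needle} gives
\[
R_\M(\pi)+\beta\gtrsim\min\{\beta+\rho,(\beta T)^{-1/2}\}\gtrsim\Psi_\M(\beta).
\]

Suppose instead that $\beta+\rho<\gamma x$. By the definition of $\rho$ and monotonicity of $\varphi$, there is $u\in[\beta,\gamma x)$ with $\varphi(u)<\gamma x$. The bracket in \eqref{eq:psi} is at least $3x$ throughout $[\beta,1]$, and we evaluate it at three points.
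\begin{itemize}
\item At $u$ it gives $\sqrt{\log(u/\beta)/T}>x$. Hence $\delta_1=\beta e^{Tx^2}$ is smaller than $u$.
\item At $\delta_1$ it gives $\varphi(\delta_1)\ge3x-\delta_1-x\ge x$.
\item At $\beta$ it gives $\kappa\ge3x-\beta\ge2x$.
\end{itemize}
If $\alpha>0$, let $\delta_2=(x/B)^{1/\alpha}$. The definition of $\kappa$ gives $\varphi(\delta_2)\ge\kappa-x\ge x$. If $\alpha=0$, let $\delta_2=\delta_1$. In either case $\delta=\max\{\delta_1,\delta_2\}$ satisfies
\[
\varphi(\delta)\ge x,\qquad \delta^\alpha\ge x/B,\qquad \log(\delta/\beta)\ge Tx^2.
\]
Since $\varphi(\delta)>\varphi(u)$, we also have $\delta<u<\gamma x$. Lemma~\ref{lem:cliff} therefore applies with $m=\gamma x$ and gives $R_\M(\pi)\ge\gamma\Lambda_\M(\beta)/24$.
\end{proof}

\section{Proofs for Kolmogorov Safety}

\subsection{Proof of Theorem~\ref{thm:kw}}

\paragraph{Evaluating the two profiles.}
For the Kolmogorov ball, $\bar\varphi=\varepsilon$ and $\Psi_K(\beta)=\min\{\beta+\varepsilon,(\beta T)^{-1/2}\}$. For the Wasserstein ball, let $k=\varepsilon^{\alpha/(1+\alpha)}\in[\sqrt\varepsilon,1]$. Splitting the infimum that defines $\kappa$ at $u=\varepsilon^{1/(1+\alpha)}$ gives $k\le\kappa\le(1+B)k$. Hence $\bar\varphi(\delta)\asymp\min\{k,\varepsilon/\delta\}$. We claim that
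\begin{equation}\label{eq:lambdaW}
\Lambda_W(\beta)\asymp\beta+\sqrt\varepsilon+\Gamma_1(\beta).
\end{equation}
The upper bound follows from the two choices $\delta=\beta$ and $\delta=\max\{\beta,\min\{\sqrt\varepsilon,\varepsilon\sqrt T\}\}$.

For the lower bound, every $\delta\ge\beta$ has $\delta+\min\{k,\varepsilon/\delta\}\ge\max\{\beta,\sqrt\varepsilon\}$. It remains to treat $\delta$ with $\min\{k,\varepsilon/\delta\}<\Gamma_1(\beta)/4$, which forces $\varepsilon/\delta<\Gamma_1(\beta)/4$. With $v=e+\varepsilon\sqrt T/\beta$,
\[
\frac\delta\beta>\frac{4\varepsilon}{\beta\,\Gamma_1(\beta)}\ge\frac{4\max\{1,v-e\}}{\sqrt{\log v}}\ge\frac v{\sqrt{\log v}}\ge\sqrt v.
\]
The square root in \eqref{eq:psi} is then at least $\Gamma_1(\beta)/\sqrt2$. This proves \eqref{eq:lambdaW}.

Put $\Gamma=\Gamma_1+\Gamma_2$. For $\beta\le T^{-1/3}$ we have $\log v\le\log(e+\beta^{-5/2})\le C/\beta$, so $\beta+\Gamma_1(\beta)\le C(\beta T)^{-1/2}$. Therefore
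\begin{equation}\label{eq:psiW}
\Psi_W(\beta)\asymp\beta+\Gamma(\beta)\qquad(\beta\le T^{-1/3}).
\end{equation}
The function $\Gamma$ is nonincreasing, and $\Gamma(b/s)\le s\Gamma(b)$ for $s\ge1$. Also $\Gamma(b_W)\lesssim b_W$. Indeed, either $b_W\ge\sqrt\varepsilon$ and $\Gamma(b_W)\le2\sqrt\varepsilon$, or $b_W=T^{-1/3}$ and \eqref{eq:psiW} applies.

\paragraph{Lower bounds.}
Given $\pi$, take $\beta$ from Theorem~\ref{thm:complete}. Since $\beta_0\le\beta\le T^{-1/3}$,
\[
R_K(\pi)\gtrsim\Psi_K(\beta)\ge b_K,\qquad R_W(\pi)\gtrsim\Psi_W(\beta)\gtrsim b_W.
\]
If $R_K(\pi)\le b$, then $\beta\le\Psi_K(\beta)\lesssim b$. By \eqref{eq:psiW}, $R_W(\pi)\gtrsim\Gamma(\beta)\gtrsim\Gamma(b)$.

\paragraph{Upper bounds.}
If $\beta\in[b_K,b_W]$, then either $\beta\ge\varepsilon$ or $\beta=T^{-1/3}$. In both cases $\Psi_K(\beta)\le2\beta$. By Theorem~\ref{thm:frontier}(ii), there is an absolute $C_1\ge1$ with
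\[
R_K(\pi^\beta)\le C_1\beta,\qquad R_W(\pi^\beta)\lesssim\beta+\Gamma(\beta).
\]
The choices $\beta=b_K$ and $\beta=b_W$ give $K^\star\lesssim b_K$ and $W^\star\lesssim b_W$. For $b\ge C_1b_K$, the choice $\beta=\min\{b/C_1,b_W\}$ meets the budget and gives $R_W(\pi^\beta)\lesssim b_W+\Gamma(b)$.\qed

\subsection{Proof of Proposition~\ref{prop:density}}

We use a multiplicative version of the smoothing argument in \citet[Appendix~B.1]{Feng}. For $s>0$ and $z\in[0,1]$, consider the price $ze^{-U}$ with $U$ uniform on $[0,s]$. Its revenue under a law $\nu$ is
\[
\widetilde r_\nu(z)=\frac1s\int_{ze^{-s}}^zS_\nu(p)\,dp\ge\frac{1-e^{-s}}s\,r_\nu(z)\ge\Bigl(1-\frac s2\Bigr)r_\nu(z).
\]
Post $\widehat ze^{-U}$, where $\widehat z$ is the smallest maximizer of $\widetilde r_{\widehat\nu}$. Let $p^\star$ be optimal for $\mu$. The difference of two interval indicators is bounded by one, so
\[
\widetilde r_\mu(p^\star)-\widetilde r_\mu(\widehat z)\le\frac1s\int_0^1|S_\mu-S_{\widehat\nu}|.
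\]
Under Wasserstein heterogeneity, this integral has mean at most $\varepsilon+1/(2\sqrt n)$. On $\mathcal D_B$ we have $r_\mu^\star\le\max_pBp(1-p)=B/4$. The asymptotic regret is thus at most $sB/8+\varepsilon/s$, which equals $\sqrt{B\varepsilon/2}$ at $s=\sqrt{8\varepsilon/B}$.

\citet[Appendix~C.1]{Feng} proves that, for $B\ge2$, $L\ge2$ and both experiments,
\[
\liminf_{\varepsilon\downarrow0}\frac{G_\infty(L\varepsilon)}{\sqrt\varepsilon}\ge\sqrt B\,\frac{1+\sqrt{1-B^{-2}}}2.
\]
For $B\ge2$ the last fraction exceeds $0.93>1/\sqrt2$. Subtracting the two bounds completes the proof.\qed

\end{document}
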